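# Cyclic Causal Graphs That Two Experiments Verify Can Need Linearly Many to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether experiment design for cyclic causal models can adapt to the graph being learned. Mokhtarian et al. (2023) learn a graph on $n$ variables with $\zeta+O(\log n)$ experiments, where $\zeta$ is the size of its largest strongly connected component. They ask for instance-wise lower bounds, as a route to competitive algorithms. We give such a bound, tight within a factor $O(\log n)$ on every graph, and prove that no sublinear competitive ratio is possible. Under $\sigma$-separation, every deterministic learner needs $\zeta$ experiments on some graph that two experiments verify, and the optimal ratio is $n/2+O(1)$. The ratio stays linear for randomized learners and under $d$-separation. Finally, the lower bounds for $\sigma$-separation hold even for learners that see the entire interventional distributions.

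## 1 Introduction

Causal structure is learned by experiment, and experiments are expensive. A design should therefore use few of them whenever the system under study permits it. The usual benchmark is the *verification number* $\nu(G)$, the least number of experiments whose outcomes single out the true graph $G$. For directed acyclic graphs (DAGs), a learner that does not know $G$ can come within a factor $O(\log n)$ of this benchmark, even with single-variable interventions (Choo et al., 2022).

Many systems contain feedback. For these, Mokhtarian et al. (2023) showed that $\zeta(G)+O(\log n)$ experiments suffice and that $\zeta(G)$ are necessary in the worst case. Their hard instance is a complete directed graph, which needs $\zeta(G)$ experiments even to verify. This leaves room for a much better algorithm on graphs that are cheap to verify, and they pose the instance-wise theory as an open problem. Their lower bounds also concern only the conditional independences within each experiment. This leaves room for methods that use more of the data.

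We show that neither improvement is available in general. Our contributions are the following.

- We construct graphs that two experiments verify but that take $\zeta$ experiments to learn deterministically (Theorem 4). A second family takes $\zeta/4$ experiments even with randomization, under either separation criterion (Theorem 7). Consequently, the algorithm of Mokhtarian et al. has an asymptotically optimal competitive ratio (Corollary 8 and Remark 9).
- We construct faithful simple models whose distributions conceal the edges inside each strongly connected component (Theorem 11). They extend the lower bounds for $\sigma$-separation, both ours and those of Mokhtarian et al., to learners that see entire distributions (Corollary 12).
- We give a graphical lower bound $\mu(G)$ that determines $\nu(G)$ within a logarithmic factor for every directed graph (Theorem 14).

| Quantity | Learner and criterion | Lower bound | Upper bound |
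|---|---|---|---|
| Worst-case experiments when $\nu\le2$ | deterministic, $\sigma$ | $\zeta$ | $\zeta+O(\log n)$ |
| Worst-case experiments when $\nu\le2$ | randomized, $d$ or $\sigma$ | $\zeta/4$ | $\zeta+O(\log n)$ |
| Competitive ratio | deterministic, $\sigma$ | $(n-2)/2$ | $(n+1)/2$ |
| Competitive ratio | randomized, $d$ or $\sigma$ | $(n-2)/16$ | $(n+1)/2$ |
| Verification number | $d$ or $\sigma$ | $\mu$ | $\lceil21\ln n\rceil\,\mu$ |

*Table 1: Summary of results. The first two upper bounds are due to Mokhtarian et al. (2023).*

Section 2 states the problem. Section 3 separates learning from verification, and Section 4 extends the separation to entire distributions. Section 5 gives the instance-wise bound. Sections 6 and 7 discuss related work and remaining questions.

## 2 Preliminaries and Problem Description

### 2.1 Graph Definitions

A directed graph (DG) has a vertex set $V$ of size $n\ge2$ and no self-loops. Cycles of length two are allowed. We write $Pa(v)$, $Anc(v)$ and $SCC(v)$ for the parents, ancestors and strongly connected component of $v$, and extend these to sets by taking unions. Every vertex is its own ancestor. The *family* of $v$ is $Fa(v)=Pa(v)\cup\{v\}$. A set is *ancestral* if it contains all its parents. The largest size of an SCC of $G$ is $\zeta(G)$.

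**Definition 1 (Profile).** The profile of a DG is the collection of pairs $(C,Pa(C))$, where $C$ ranges over its SCCs.

The profile determines the ancestor relation.

### 2.2 Generative Model and Experiments

A causally sufficient structural causal model (SCM) consists of equations $X_v=f_v(X_{Pa(v)},U_v)$ on standard Borel spaces, with independent noises $U_v$. It is *simple* if, for almost every noise value, every subset of the equations has a unique solution for all values of the remaining variables, and this solution is measurable (Bongers et al., 2021).

We name an experiment by its set $F$ of *free* vertices. The variables outside $F$ are set to independent random values, so the experiment has size $n-|F|$. Its graph $G^F$ is obtained from $G$ by deleting all edges into $V\setminus F$. Observation, $F=V$, counts as an experiment. Making it free would change each count by at most one.

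### 2.3 Separation Criteria

For $r\in\{d,\sigma\}$, let $\mathrm{IM}_r(H)$ be the set of $r$-separation statements of a DG $H$. We use the following published characterizations.

- **(F1)** A set $S$ $d$-separates $x$ and $y$ if and only if it separates them in the *moral graph* of $A=Anc(\{x,y\}\cup S)$. This is the undirected graph on $A$ obtained by making $Fa(v)$ a clique for each $v\in A$ (Spirtes, 1995).
- **(F2)** Order each SCC linearly. Draw $u\to v$ if $u\in Pa(SCC(v))\setminus SCC(v)$, or if $u$ precedes $v$ in the same SCC. Every such *acyclification* is a DAG whose $d$-separations are the $\sigma$-separations of $H$ (Mooij and Claassen, 2020).
- **(F3)** Two vertices of a DAG are separable if and only if they are nonadjacent. Two DAGs have the same separations if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

By (F2), the profile determines $\mathrm{IM}_\sigma$. Under either criterion, adjacent vertices are never separated, and two vertices are connected given $\varnothing$ exactly when they have a common ancestor.

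### 2.4 Problem Description

A *learner* chooses experiments $F$ adaptively, receives $\mathrm{IM}_r(G^F)$ for each, and outputs $G$. The cases $r=d$ and $r=\sigma$ are Scenarios 1 and 2 of Mokhtarian et al. (2023). Experiment sizes and computation are unrestricted. Unless stated otherwise, the learner must be correct on every DG.

**Definition 2 (Verification number, competitive ratio).** A collection $\mathcal F$ of experiments *$r$-verifies* $G$ if no DG $G'\ne G$ has $\mathrm{IM}_r(G'^F)=\mathrm{IM}_r(G^F)$ for all $F\in\mathcal F$. The least size of such a collection is $\nu_r(G)$. The *competitive ratio* of a learner is the maximum, over DGs $G$ on $V$, of its expected number of experiments divided by $\nu_r(G)$.

## 3 Lower Bounds for Graphs That Two Experiments Verify

Both constructions in this section are unions of two acyclic sets. Freeing each set in turn verifies the graph. A learner does not know the two sets, and an experiment that mixes them reveals little.

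### 3.1 Deterministic Learners

Let $V$ consist of a set $W$ of $c$ vertices, two parentless vertices $z_A,z_B$, and any number of isolated vertices. Split $W$ into two ordered lists $A=(a_1,a_2,\dots)$ and $B=(b_1,b_2,\dots)$. Define $G_{A,B}$ as follows.

- The parents of $a_i$ are $W\setminus\{a_1,\dots,a_i\}$, the vertex $z_B$, and also $z_A$ if $i$ is even.
- The parents of $b_i$ are $W\setminus\{b_1,\dots,b_i\}$, the vertex $z_A$, and also $z_B$ if $i$ is even.

The graph determines which list contains each vertex. Indeed, two vertices of $W$ form a 2-cycle exactly when they are in different lists. Moreover, the sink of a nonempty list has only one of $z_A,z_B$ as a parent, and this identifies the list.

**Lemma 3.** *If both lists are nonempty, then $\zeta(G_{A,B})=c$ and $\nu_\sigma(G_{A,B})\le2$.*

*Proof.* The 2-cycles make $W$ an SCC. Consider the experiments
$$F_1=V\setminus(B\cup\{z_A\}),\qquad F_2=V\setminus(A\cup\{z_B\}).$$
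The graph $H=G_{A,B}^{F_1}$ is a DAG. Suppose $H'=G'^{F_1}$ has the same $\sigma$-separations, and let $D$ be any acyclification of $H'$. Then $D$ and $H$ have the same skeleton and v-structures. Vertices outside $F_1$ are parentless in both, so the edges at these vertices agree.

Suppose $u,v\in F_1$ are adjacent, and some $q\notin F_1$ is adjacent to $v$ but not to $u$. In either DAG, $u\to v$ holds exactly when $(q,v,u)$ is a v-structure, so the orientations agree. This applies to the pair $a_i,a_{i+1}$ with $q=z_A$, and to the pair $z_B,a_i$ with $q=b_1$. Acyclicity orients the remaining edges within $A$. Hence $D=H$.

Thus $H'$ has only one acyclification. Its SCCs are therefore singletons, and $H'=H$. The argument for $F_2$ is symmetric. Since $F_1\cup F_2=V$, every parent set is determined. ∎

**Theorem 4.** *Let $c\ge2$ and $n\ge c+2$. For every deterministic learner under $\sigma$-separation, there is a DG with $\zeta(G)=c$ and $\nu_\sigma(G)\le2$ on which it performs at least $c$ experiments. This holds even if each experiment returns the profile of $G^F$.*

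*Proof.* Consider an experiment $F$ on $G_{A,B}$, and put $E=F\cap W$. If $E$ meets both lists, it is a single SCC with parent set $W\cup\{z_A,z_B\}$, and the profile depends on nothing else. If $E$ lies in one list, the profile is determined by any initial segment of that list containing $E$.

An adversary maintains an initial segment of each list and a set $\Sigma$ of colorings $s:W\to\{+,-\}$, where $+$ means $A$ and $-$ means $B$. Initially the segments are empty and $\Sigma$ contains all colorings. Experiments with $E=\varnothing$ reveal nothing. The others are answered by two rules.

1. If some coloring in $\Sigma$ is nonconstant on $E$, keep exactly those colorings and report that $E$ is one SCC.
2. Otherwise, choose $s\in\Sigma$ that is nonconstant on $W$, and keep the colorings that agree with $s$ on $E$. Append the unlisted vertices of $E$ to the segment of their color, and report the resulting profile.

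Under both rules, $\Sigma$ retains a coloring that is nonconstant on $W$. Every coloring in $\Sigma$, with any completion of the lists, gives a graph consistent with all answers. Different colorings give different graphs. It therefore suffices to show that $|\Sigma|\ge2$ after at most $c-1$ experiments.

Associate with each answer a linear equation in $h\in\mathbb R^W$. For rule 1, use $\sum_{v\in E}h_v=0$. For rule 2, use $h_v=0$ for one chosen $v\in E$. There are fewer than $c$ equations, so they have a solution $h\ne0$. Fix $s$ in the final set $\Sigma$, and define
$$s^{\pm}(v)=\begin{cases}\pm\operatorname{sign}(h_v)&\text{if }h_v\ne0,\\ s(v)&\text{if }h_v=0.\end{cases}$$

We show by induction that both colorings survive each answer. Under rule 1, either $h$ vanishes on $E$ or it takes both signs there. In both cases $s^\pm$ is nonconstant on $E$. Under rule 2, every coloring that has survived so far is constant on $E$. Since $s^\pm$ agrees with $s$ at the chosen vertex, it agrees with $s$ on $E$.

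Hence $s^+$ and $s^-$ are distinct members of $\Sigma$, and the learner cannot stop before its $c$-th experiment. Choose a nonconstant surviving coloring and apply Lemma 3. ∎

### 3.2 Randomized Learners

Place $2c+1$ vertices on a line in the order
$$z_0,\ w_1,\ z_1,\ w_2,\ \dots,\ w_c,\ z_c,$$
and let any other vertices be isolated. Each $z_i$ is parentless. Each $w_i$ has a sign $s_i\in\{\mathsf L,\mathsf R\}$. The parents of an $\mathsf L$-vertex are all vertices to its left, and those of an $\mathsf R$-vertex are all vertices to its right. Call this graph $G_s$. Then $\zeta(G_s)\le c$, and distinct sign vectors give distinct graphs.

**Lemma 5.** *For every $s$ and both criteria, $\nu_r(G_s)\le2$.*

*Proof.* Let $F_1$ omit exactly $z_0$ and the $\mathsf R$-vertices. All edges of $H=G_s^{F_1}$ point to the right. Suppose $H'=G'^{F_1}$ has the same $r$-separations, and let $u\to v$ be an edge of $H'$. Then $v\in F_1$, and $u,v$ are adjacent in $H$ by (F3).

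Suppose the edge in $H$ is $v\to u$, with $u=w_i$. Put $z=z_{i-1}$ if $v$ is one of the $w_j$, and $z=z_0$ otherwise. In $H$, the vertex $z$ is a parent of $u$ and has no common ancestor with $v$. Hence, in $H'$, it has a common ancestor with $u$ but none with $v$. This contradicts $u\to v$.

So $H'$ is a subgraph of the DAG $H$, and (F3) gives $H'=H$. The mirror argument applies to the experiment $F_2$ that omits $z_c$ and the $\mathsf L$-vertices. Finally, $F_1\cup F_2=V$. ∎

**Lemma 6.** *Let $a,w,b\in F$ be signed vertices in this order from the left, where $a$ has sign $\mathsf R$ and $b$ has sign $\mathsf L$. Changing the sign of $w$ changes neither the profile nor the $d$-separations of $G_s^F$.*

*Proof.* The vertices $a,b$ form a 2-cycle. For either sign, $w$ is a parent of both and a child of one, so all three lie in one SCC. For either sign, $Fa(w)$ is contained in $Fa(a)$ or in $Fa(b)$.

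It follows that every parent of $w$ in one graph is an ancestor of $w$ in the other. The ancestor relations therefore coincide. The parent set of $SCC(w)$ contains $Fa(a)\cup Fa(b)$ in both graphs, so the profiles coincide. An ancestral set containing $w$ contains $a$ and $b$, so the clique on $Fa(w)$ adds nothing to its moral graph. Apply (F1). ∎

**Theorem 7.** *Let $n\ge2c+1$, and suppose each experiment returns both the profile and the $d$-separations of $G^F$.*

1. *Every randomized learner performs at least $c/4$ experiments in expectation on some $G_s$.*
2. *A learner that performs at most $t$ experiments and identifies each $G_s$ with probability at least $2/3$ has $t>c/4-\sqrt c/2$.*

*Proof.* Choose $s$ uniformly. For each experiment $F$, scan its signed vertices from the left until an $\mathsf R$ is found, and from the right until an $\mathsf L$ is found. Reveal every sign scanned. Signs outside $F$ do not affect $G_s^F$, and every unscanned signed vertex of $F$ is covered by Lemma 6. The revealed signs thus determine the answer, and the unrevealed signs remain independent and uniform.

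Call a newly revealed sign a *hit* if it is the sign its scan is looking for. Given the past, this has probability $1/2$. Each experiment produces at most two hits. When the learner stops, reveal any remaining signs and count each $\mathsf R$ among them as a hit. The total number $N$ of hits is binomial with parameters $c$ and $1/2$.

If the learner's $T$ experiments reveal all signs, then $N\le2T$. Otherwise, its output is wrong with conditional probability at least $1/2$. An always-correct learner therefore has $\mathbb E T\ge\mathbb E N/2=c/4$.

A learner with success probability at least $2/3$ must reveal all signs with probability at least $1/3$. Hence $\Pr(N\le2t)\ge1/3$. Chebyshev's inequality gives $\Pr(N\le c/2-\sqrt c)\le1/4$, which proves the second claim. ∎

### 3.3 The Optimal Competitive Ratio

**Corollary 8.** *Let $n\ge4$. Under $\sigma$-separation, the optimal deterministic competitive ratio lies between $(n-2)/2$ and $(n+1)/2$. Under either criterion, the optimal randomized ratio lies between $(n-2)/16$ and $(n+1)/2$.*

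*Proof.* For the lower bounds, take $c=n-2$ in Theorem 4, and $c=\lfloor(n-1)/2\rfloor$ in Theorem 7 and Lemma 5.

For the upper bound, observe first and stop if this determines $G$. Otherwise, perform the $n$ experiments $F=\{v\}$, each of which reveals $Pa(v)$. A verifying collection must free every vertex at least once. So if $\nu_r(G)=1$, observation verifies $G$ and the learner stops at once. In all other cases its ratio is at most $(n+1)/2$. ∎

**Remark 9.** The algorithm of Mokhtarian et al. uses at most $\zeta(G)+2\lceil\log_2n\rceil$ experiments after observation. With the same stopping rule, its ratio is at most $n/2+O(\log n)$. Under $\sigma$-separation, no deterministic learner improves even the leading constant.

## 4 Lower Bounds for Learners That See Entire Distributions

A learner might compare distributions across experiments, or exploit their shape. We now build SCMs in which all such information is a function of the profile. The construction passes messages within an SCC without showing which edges carried them.

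### 4.1 Relays

Fix a prime $p>(2n)^n$, and give $\mathbb K=\mathbb F_p^{\mathbb N}$ its uniform product measure. A *relay* assigns each vertex a register $m_v\in\mathbb K\cup\{\bot\}$. We say $v$ is *on* if $m_v\ne\bot$.

Each vertex has a *mask* $g_v\in\mathbb K$ and a listening set $Q_v\subseteq Pa(v)$, and it may be *flagged*. With $N_v=\{u\in Q_v:u\text{ is on}\}$, its equation is
$$m_v=\begin{cases}g_v&\text{if $v$ is flagged},\\ \bot&\text{if $v$ is unflagged and }N_v=\varnothing,\\ g_v+|N_v|^{-1}\sum_{u\in N_v}m_u&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 10.** *Fix $F$, the flags and listening sets in $F$, and the registers outside $F$. Let $B$ consist of the vertices of $F$ reachable from a flagged vertex of $F$, or from a vertex outside $F$ that is on, along edges $u\to v$ with $v\in F$ and $u\in Q_v$. Paths of length zero are allowed.*

*If the masks are linearly independent over $\mathbb F_p$, the equations (1) for $v\in F$ have a unique solution. In it, the vertices of $F$ that are on are exactly those of $B$. If the masks are independent and uniform, so are the registers in $B$.*

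*Proof.* In any solution, all of $B$ is on. Let $D$ be the set of other vertices of $F$ that are on. Each $v\in D$ is unflagged and has $\varnothing\ne N_v\subseteq D$. If $D\ne\varnothing$, its equations read $Mm_D=g_D$ for a square matrix $M$ over $\mathbb F_p$ with zero row sums. This matrix is singular, so the masks are linearly dependent. Hence $D=\varnothing$.

With exactly $B$ on, the equations of $F\setminus B$ hold and those of $B$ are linear. Multiply each unflagged equation by $|N_v|$. The coefficient matrix becomes an integer matrix $L$, with row $e_v$ for flagged $v$ and row $|N_v|e_v-\sum_{u\in N_v\cap B}e_u$ otherwise.

Suppose $Lh=0$ over $\mathbb R$, and extend $h$ by zero outside $B$. If $h$ attains a positive maximum at $v$, then $v$ is unflagged and all of $N_v$ attains that maximum. Following backward a path that places $v$ in $B$, we reach a flagged or outside vertex. There $h=0$, a contradiction. The same applies to $-h$, so $h=0$.

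Each row of $L$ has absolute sum at most $2n$, so $0<|\det L|\le(2n)^n<p$. Thus $L$ is invertible over $\mathbb F_p$. The solution $m_B$ is an invertible affine function of $g_B$, which proves the remaining claims. ∎

### 4.2 Models That Reveal Only the Profile

The *kernel* of an experiment $F$ is the map $x\mapsto P(X_F\mid do(X_{V\setminus F}=x))$.

**Theorem 11.** *There are causally sufficient simple SCMs $\mathcal M_G$ on common state spaces, one with causal graph $G$ for each DG $G$ on $V$, with the following properties.*

1. *If $G^F$ and $G'^F$ have the same profile, then $F$ has the same kernel in $\mathcal M_G$ and $\mathcal M_{G'}$.*
2. *Every experiment $F$ is $\sigma$-faithful to $G^F$, provided each intervened variable is drawn from a law with the same null sets as its observational marginal.*

*Proof.* The value $X_v$ is a list of registers, grouped into blocks. All masks, strings and coins below are independent and uniform, and each belongs to the noise of one vertex. When describing an experiment, we write $H=G^F$ and first fix the intervened values.

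**The first block.** Vertex $v$ draws an infinite binary string $\omega_v$. For each finite binary word, we use a relay with $Q_v=Pa(v)$, in which $v$ is flagged when the word is a prefix of $\omega_v$. Let $T_v$ be the set of words whose relay is on at $v$. We restrict the state space so that $T_v$ is the set of prefixes of finitely many infinite strings, possibly none. This is a Borel condition, and the equations preserve it.

All later relays use
$$Q_v=\{u\in Pa(v):T_u=T_v\}.$$
For free $v$, Lemma 10 shows that $T_v$ collects the prefixes of the strings of its free ancestors in $H$, together with the sets $T_u$ of its intervened ancestors. So $T$ is constant on SCCs. If a parent $u$ lies outside $SCC_H(v)$, then $T_u$ comes from finitely many strings that do not depend on $\omega_v$. Almost surely, therefore,
$$Q_v=Pa(v)\cap SCC_H(v)\qquad\text{for all }v\in F.\tag{2}$$
In every later relay, a free vertex is then on exactly when its SCC contains a flagged vertex.

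**Transfers.** To transfer a bit $\tau$ from a register of $u$ to a vertex $v\ne u$, we use three relays. We also use a coin $\kappa$ of $v$, called the *key*, which has no register of its own. In the first relay, only $v$ is flagged. The other two are indexed by $\beta\in\{0,1\}$. A vertex $w$ is flagged in relay $\beta$ if

- $w$ is on in the first relay, $u\in Pa(w)$, and $\tau=\beta$; or
- $w=v$ and $\kappa=\beta$.

Vertex $v$ *receives* $1-\kappa$ if both indexed relays are on at $v$, and $\kappa$ otherwise.

Assume (2). If $v$ is intervened, no free vertex is on in these relays. If $v$ is free, only free vertices in $C=SCC_H(v)$ can be on. Throughout $C$, the set of indices that are on is $\{\tau,\kappa\}$ if $u\in Pa_H(C)$, and $\{\kappa\}$ otherwise. In the former case $v$ receives $\tau$.

**The other blocks.** A *pattern* is a sequence $v_0,\dots,v_k$ with $1\le k\le2n$ and consecutive vertices distinct, together with an arrow between each two consecutive positions. Each pattern has its own block, in which $v_i$ holds a bit $\tau_i$ for each position $i$. If no arrow points to position $i$, it is a *root* and $\tau_i$ is a fresh coin. Otherwise, $\tau_i$ is the sum modulo two of the bits received by transfers from the positions pointing to $i$.

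**Simplicity.** Put the first block first, and order each other block along the arrows of its pattern. Flags, listening sets and bits then depend only on noise and earlier registers. A vertex can recompute its own earlier registers from its parents and its noise, so $f_v$ does not use $X_v$.

Almost surely, the masks within each of the countably many relays are linearly independent. On this event, Lemma 10 and induction give a unique measurable solution for every $F$ and all intervened values. Each parent of $v$ can affect $T_v$, so the causal graph is exactly $G$.

**Property 1.** By the descriptions above, all bits and on/off states are almost surely a function of the intervened values, strings and coins. This function depends on $G$ only through the profile of $H$. Given these inputs, the registers that are on at free vertices are independent and uniform by Lemma 10. This determines the kernel.

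**Property 2.** First draw each intervened variable from its observational marginal. By (2), the blocks are mutually independent under observation, and hence also in this experiment.

Suppose $x$ and $y$ are $\sigma$-connected given $S$ in $H$. Take a $d$-connecting path in an acyclification. At each collider outside $S$, insert a detour along a shortest directed path to $S$ and back. This gives a walk from $x$ to $y$ whose collider positions lie in $S$ and whose other positions do not. A shortest such walk never enters a vertex twice with the same edge mark, so it has length at most $2n$. Consider its block.

Every arrow $u\to v$ of this walk has $u\in Pa_H(SCC_H(v))$. Thus $v$ is free and the transfer delivers its bit. Each collider holds the sum of the two nearest root bits. By telescoping, $\tau_0\oplus\tau_k$ is the sum of the collider bits, which is a function of $X_S$. If $X_x$ and $X_y$ were independent given $X_S$, then $\tau_0$ would be conditionally independent of itself. It would then be almost surely a function of $X_S$.

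Let $\mathcal E_\beta$ be the event that, in this block, all root bits equal $\beta$ and all keys equal $1-\beta$. Both events have positive probability. On either one, every transfer displays $\{0,1\}$ and every collider bit is zero. So the free vertices of $S$ have the same bits and on/off states in this block on both events. Their registers that are on are uniform and independent of the rest of $X_S$. The intervened vertices of $S$ are not on the walk, so their values and all other blocks are jointly independent of the root bits and keys.

Hence $X_S$ has the same law given $\mathcal E_0$ as given $\mathcal E_1$. But $\tau_0=\beta$ on $\mathcal E_\beta$, so $\tau_0$ is not almost surely a function of $X_S$. This proves dependence.

Whether $\tau_0$ or $\tau_0\oplus\tau_k$ is almost surely a function of $X_S$ depends only on null sets. The conclusion therefore extends to all the stated intervention laws. ∎

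**Corollary 12.** *Suppose a learner receives the entire kernel of each experiment and must identify the graph of each $\mathcal M_G$. Then the bounds of Theorems 4 and 7 hold. Moreover, for $2\le c<n$, some model with $\zeta(G)=c$ forces every such learner to perform $c$ experiments of size at least $c-1$.*

*Proof.* By Theorem 11, a learner that receives profiles can simulate one that receives kernels. This gives the first claim.

For the second, let $G$ have all edges within a set $W$ of size $c$, and an edge from a further vertex $z$ to each vertex of $W$. Deleting $z\to y$ changes the profile of $G^F$ only if $F\cap W=\{y\}$. Such an experiment is needed for each $y\in W$. ∎

## 5 An Instance-wise Lower Bound

We now describe what makes a given graph expensive to verify. An edge $x\to y$ is hidden when other children of $x$ already account for its effect on separations.

**Definition 13 (Exposing system).** Let $x\ne y$ and $y\in F$, and put $H=G^{F\setminus\{x\}}$.

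- $F$ *$\sigma$-exposes* $(x,y)$ if $x$ has no child in $SCC_H(y)\setminus\{y\}$.
- $F$ *$d$-exposes* $(x,y)$ if there is $z\in Fa_G(y)\setminus\{x\}$ such that no $w\in Anc_H(y)\setminus\{y\}$ has $\{x,z\}\subseteq Fa_H(w)$.

An *$r$-exposing system* is a collection of experiments in which every ordered pair of distinct vertices is $r$-exposed by some member. Its least size is $\mu_r(G)$.

**Theorem 14.** *For every DG $G$ and both criteria,*
$$\mu_r(G)\le\nu_r(G)\le\lceil21\ln n\rceil\,\mu_r(G).$$

*Proof.* **Lower bound.** Let $G'$ differ from $G$ only in the presence of $x\to y$. We show that an experiment $F$ that does not expose $(x,y)$ cannot distinguish them. This is clear if $y\notin F$.

Otherwise, $H$ has a directed path from $x$ to $y$ through a child $w\ne y$ of $x$. So $G^F$ and $G'^F$ have the same ancestor relation. For $r=\sigma$, we can take $w\in SCC_H(y)$, and the profiles agree. For $r=d$, each pair $\{x,z\}$ that the edge contributes to a moral graph already lies in the family of another ancestor of $y$. The separations agree by (F1).

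**Upper bound.** Draw $\lceil21\ln n\rceil$ sets, including each vertex independently with probability $1/3$. One such set contains a given vertex and avoids two given others with probability $4/27>1/7$. A union bound over at most $n^3$ choices gives a collection $\mathcal J$ with the following property: for each vertex and any one or two others, some member contains the first and avoids the rest.

Let $\mathcal F$ be a smallest exposing system. Suppose $G'$ agrees with $G$ on all experiments $F\cap J$ with $F\in\mathcal F$ and $J\in\mathcal J$. We show that $G'=G$. For each pair $(x,y)$, let $F$ be a member that exposes it.

*Case $r=\sigma$.* Choose $J$ containing $y$ but not $x$. By (F2) and (F3), a parentless vertex $x$ is inseparable from $y$ exactly when it has a child in $SCC(y)$. In $G^{F\cap J}$, the only possible such child is $y$. Thus if $x\to y$ is absent from $G$, the pair is separable and the edge is absent from $G'$. This holds for every pair, so $G'\subseteq G$.

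If $x\to y$ is in $G$, then $x$ has a child in the SCC of $y$ in $G'^{F\cap J}$. Since $G'\subseteq G$, that child is $y$. Hence $G'=G$.

*Case $r=d$.* Let $z$ and $H$ be as in Definition 13, and put $H'=G'^{F\setminus\{x\}}$. The set $A=Anc_H(y)\cup\{x\}$ is ancestral in $H$. We claim it is also ancestral in $H'$. Let $u\to v$ be an edge of $H'$ with $v\in A$, and choose $J$ containing $v$ but neither $u$ nor $x$. Then $u$ and $v$ are connected given $\varnothing$ in $G'^{F\cap J}$, and hence in $G^{F\cap J}\subseteq H$. Since $u$ is parentless in $G^{F\cap J}$, it is an ancestor of $v$. Thus $u\in A$.

Let $N=\{w\in A:\{x,z\}\subseteq Fa_H(w)\}$, and define $N'$ likewise using $H'$. For $J\not\ni x$, (F1) shows that $x$ and $z$ are $d$-connected given $A\setminus\{x,z\}$ in $G^{F\cap J}$ exactly when $J$ meets $N$. The same holds for $G'$ and $N'$.

By exposure, $N\subseteq\{y\}$. Sets $J$ avoiding $x$ and $y$ then show that $N'\subseteq\{y\}$. A set containing $y$ but not $x$ gives $N=N'$, that is,
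$$\{x,z\}\subseteq Fa_G(y)\iff\{x,z\}\subseteq Fa_{G'}(y).$$
Since $z\in Fa_G(y)$, the forward implication, applied to every pair, gives $G\subseteq G'$. Then $z\in Fa_{G'}(y)$ as well, and the backward implication gives $G'\subseteq G$. ∎

## 6 Related Work

The closest work is that of Mokhtarian et al. (2023), whose model and open question we take up. Xu and Zhang (2025) extend their worst-case analysis to latent confounders. Parametric assumptions change the problem. Logarithmically many experiments identify linear cyclic models (Hyttinen et al., 2013), and Sharifian et al. (2025) study adaptive design for linear non-Gaussian ones.

For DAGs, Squires et al. (2020) gave instance-wise lower bounds. Choo et al. (2022) characterized verifying collections by covered edges and obtained the logarithmic competitive ratio. Exposed pairs play the role of covered edges in Theorem 14. Linear gaps between search and verification are known for DAGs with single-variable interventions when only some edges are sought, or when variables have unequal costs (Choo and Shiragur, 2023a,b). Our gap concerns the whole graph, with unit costs and unrestricted sizes. In that setting every DAG can be learned with $O(\log n)$ experiments (Eberhardt et al., 2005).

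Several of our techniques have precedents. The recoloring in Theorem 4 is Seymour's (1974) linear-algebra argument for hypergraph two-coloring. The collection $\mathcal J$ is a standard cover-free family (Erdős et al., 1985). Witnessing dependence along a single connecting route follows completeness proofs for $d$-separation (Geiger and Pearl, 1990). Our transfers resemble the keyless cryptography of Alpern and Schneider (1983), and Section 4 shares its aim with topology-hiding computation (Moran et al., 2015).

## 7 Conclusion and Future Work

With feedback, a graph that two experiments verify can cost one experiment per variable in its largest SCC to learn. For $\sigma$-faithful simple SCMs, this remains true when entire distributions are available. Three questions remain open.

- The leading constant of the competitive ratio is determined here only for deterministic learners under $\sigma$-separation.
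- The mechanisms of Section 4 are not smooth functions of real variables. We do not know which regularity assumptions allow a sublinear ratio when entire distributions are used.
- Theorem 14 is structural. We do not give an efficient algorithm for finding a small exposing system.
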